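# Catching Up by Tossing Coins: *A short proof of the cumulative risk bound for the switch distribution*

Claude

*Autonomous unpublished manuscript*

**Abstract**

The slow switch distribution of Van Erven, Grünwald and De Rooij asymptotically matches the worst-case cumulative risk of any model selection oracle, provided that this risk grows faster than $(\log n)^{2+\alpha}$ for some $\alpha>0$. We give a short, self-contained proof of this theorem. The oracle is consulted at times determined by independent coin tosses, and the resulting loss of accuracy is read off from one telescoping sum.

The argument gives a bound for each distribution and each sample size, and it allows $\alpha=0$. An example shows that the growth condition cannot be relaxed further.

## 1 Introduction

When several models are available for sequential prediction, the one that predicts best tends to change as data accumulate. The *switch distribution* of Van Erven et al. [2012] takes this into account by placing a prior on sequences of models. Their main result (Theorem 2 in the version of July 7, 2011, whose numbering we use) concerns its "slow" variant and i.i.d. data. The benchmark is an *oracle*, which knows the true distribution and chooses among polynomially many models before each outcome. The theorem states that the worst-case cumulative Kullback-Leibler (KL) risk of the switch distribution is at most $1+o(1)$ times that of the oracle, as long as the latter grows faster than $(\log n)^{2+\alpha}$ for some $\alpha>0$. Since AIC, BIC and cross-validation are all special cases of oracles, this supplies the predictive half of their solution to the AIC-BIC dilemma.

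Our purpose is to prove this theorem more simply. Theorem 1 below contains it in full, and the proof uses nothing beyond linearity of expectation and the nonnegativity of KL divergence.

### 1.1 Main Idea: Consulting the Oracle at Random

An oracle may change its mind at every outcome, whereas the switch distribution pays $O(\log n)$ bits for each change that it copies. One therefore has to imitate the oracle while consulting it only rarely, reusing its latest prediction in the meantime. For i.i.d. data, a prediction has the same risk whenever it is used. The difficulty is that the oracle's risk may vary irregularly with the sample size, so a fixed schedule of consultations may pick out exactly its worst predictions.

The original proof meets this difficulty with two auxiliary oracles. The first has nonincreasing risk. The second holds the predictions of the first fixed on blocks of length $\lceil 2^{j^{1/(1+\alpha)}}\rceil$. Their risks are then compared asymptotically through shifted block sums, with a separate estimate for an initial segment.

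We replace all of this by a single rule: *at time $i$, consult the oracle with probability $(a+1)/(a+i)$*, where $a>0$ is a constant. The expected number of consultations is then logarithmic in $n$. Moreover, each of the oracle's predictions, good or bad, is used at most $1+1/a$ times on average. It therefore does not matter where the bad predictions are.

### 1.2 Overview

Section 2 defines the switch distribution. Section 3 states the risk bound and its sharpness, and Section 4 relates the argument to earlier work. Proofs are in the Appendix; the entire proof of the main theorem is Section A.1.

## 2 The Switch Distribution

The definitions in this section and in Section 3.1 are those of Van Erven et al. [2012].

### 2.1 Preliminaries

Outcomes lie in $\mathcal X\subseteq\mathbb R^d$, and densities refer to Lebesgue or counting measure. We write $x^n=x_1,\ldots,x_n$, and $\log$ has base 2. A *prediction strategy* $p$ assigns to each $x^{i-1}$ a density $p(\cdot\mid x^{i-1})$ for the next outcome. Its joint density is $p(x^n)=\prod_{i=1}^n p(x_i\mid x^{i-1})$. All functions of the data are assumed measurable.

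Throughout, $\mathcal M^*$ is a *standard i.i.d.* model class: under each $p^*\in\mathcal M^*$, the outcomes $X_1,X_2,\ldots$ are independent with a common density, also written $p^*$. The *risk* of $p$ at time $i$ and its *cumulative risk* are

$$
r(p^*,p,i)=E\log\frac{p^*(X_i)}{p(X_i\mid X^{i-1})},\qquad
R(p^*,p,n)=\sum_{i=1}^n r(p^*,p,i)=E\log\frac{p^*(X^n)}{p(X^n)},\tag{1}
$$

with expectations under $p^*$. Each risk is an expected KL divergence, so it lies in $[0,\infty]$. The worst-case cumulative risk is $R_{\rm m}(p,n)=\sup_{p^*\in\mathcal M^*}R(p^*,p,n)$. We write $g\preceq h$ if, for each $\epsilon>0$, we have $g(n)\le(1+\epsilon)h(n)$ for all large $n$.

### 2.2 Definition

Let $\{p_k\mid k\in\mathcal L\}$ be countably many prediction strategies, typically one per model. For $t\ge1$, the *frozen* strategy $p_{k\circ t}$ follows $p_k$ until time $t$ and repeats the same prediction from then on:

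$$
p_{k\circ t}(\cdot\mid x^{i-1})=p_k(\cdot\mid x^{\min\{i,t\}-1}).
$$

Let $\mathcal K=\{k\circ t\mid k\in\mathcal L,\ t\ge1\}$. A *switching sequence* $\mathbf s=((t_1,k_1),\ldots,(t_m,k_m))$ consists of times $1=t_1<\cdots<t_m$ and indices $k_j\in\mathcal K\cup\mathcal L$. It determines a strategy $q_{\mathbf s}$, which predicts $x_i$ with $p_{k_j}$ for the largest $j$ such that $t_j\le i$.

**Definition 1** (Slow Switch Distribution)**.** For a prior $\pi$ on switching sequences, the *slow switch distribution* has joint densities
$$
p_{\rm sw}(x^n)=\sum_{\mathbf s}\pi(\mathbf s)\,q_{\mathbf s}(x^n).
$$

### 2.3 Structure of the Prior

The prior has the form

$$
\pi(\mathbf s)=\mu(m)\left(\prod_{j=1}^{m-1}\kappa_{t_j}(k_j)\,\tau(Z=t_{j+1}\mid Z>t_j)\right)\lambda_{t_m}(k_m),\tag{2}
$$

where $\mu$, $\tau$, $\kappa_t$ and $\lambda_t$ are probability mass functions on $\{1,2,\ldots\}$, $\{2,3,\ldots\}$, $\mathcal K$ and $\mathcal L$, respectively, and $Z$ has distribution $\tau$.

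Fix sets $\mathcal L_1\subseteq\mathcal L_2\subseteq\cdots\subseteq\mathcal L$, which list the models on offer at each time, and put $\mathcal K_t=\{k\circ u\mid k\in\mathcal L_t,\ 1\le u\le t\}$.

**Condition 1.** There is a constant $C>0$ such that
$$
\begin{aligned}
-\log\mu(m)&\le Cm &&(m\ge1),\\
-\log\tau(t)&\le C\log t&&(t\ge2),\\
-\log\kappa_t(k)&\le C\log(t+1)&&(t\ge1,\ k\in\mathcal K_t).
\end{aligned}
$$

This is Condition 1 of Van Erven et al. [2012], with a name given to the constant in their $O$-notation. Nothing is required of $\lambda_t$.

## 3 The Cumulative Risk Bound

### 3.1 Oracles

**Definition 2** (Oracle)**.** An *oracle relative to* $\mathcal L_1,\mathcal L_2,\ldots$ is a function $\omega$ that picks an index $\omega(p^*,x^{i-1})\in\mathcal L_i$ for every $p^*\in\mathcal M^*$, $i\ge1$ and $x^{i-1}$. Its predictions are $p_\omega(\cdot\mid x^{i-1})=p_{\omega(p^*,x^{i-1})}(\cdot\mid x^{i-1})$.

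The strategy $p_\omega$ depends on $p^*$, also inside the supremum that defines $R_{\rm m}(p_\omega,n)$.

### 3.2 Cumulative Risk of the Slow Switch Distribution

**Theorem 1** (Cumulative Risk)**.** *Let $\mathcal M^*$ be standard i.i.d., let the prior satisfy Condition 1, and let $\omega$ be any oracle relative to $\mathcal L_1,\mathcal L_2,\ldots$ Put $B_n=4C(1+\ln n)\log(n+1)$. Then for all $p^*\in\mathcal M^*$, $n\ge1$ and $a>0$,*

$$
R(p^*,p_{\rm sw},n)\le\Big(1+\frac1a\Big)R(p^*,p_\omega,n)+(1+a)B_n.\tag{3}
$$

*In particular,*

$$
\frac{(\log n)^2}{R_{\rm m}(p_\omega,n)}\to0
\qquad\text{implies}\qquad
R_{\rm m}(p_{\rm sw},n)\preceq R_{\rm m}(p_\omega,n).\tag{4}
$$

Theorem 2 of Van Erven et al. [2012] is statement (4) under the stronger hypothesis that $(\log n)^{2+\alpha}/R_{\rm m}(p_\omega,n)\to0$ for some $\alpha>0$.

The next result, which is not needed for the theorem, shows that $(\log n)^2$ is the exact threshold at this level of generality.

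**Proposition 2** (Sharpness)**.** *There exist prediction strategies, a prior satisfying Condition 1, a standard i.i.d. class and an oracle $\omega$ for which*
$$
\frac{R_{\rm m}(p_\omega,n)}{(\log n)^2}\to\frac12
\qquad\text{and}\qquad
\liminf_{n\to\infty}\frac{R_{\rm m}(p_{\rm sw},n)}{R_{\rm m}(p_\omega,n)}\ge2 .
$$

#### 3.2.1 Remarks

1. The parameter $a$ occurs only in the analysis, so we may optimise over it. This turns (3) into
$$
\sqrt{R(p^*,p_{\rm sw},n)}\le\sqrt{R(p^*,p_\omega,n)}+\sqrt{B_n}.
$$
If $R_{\rm m}(p_\omega,n)$ is of order $n^\gamma$ with $\gamma>0$, as is usual in nonparametric problems, the ratio of the worst-case risks is thus at most $1+O(n^{-\gamma/2}\log n)$.

2. The choice $a=1$ gives the finite-sample bound with leading factor 2 that is mentioned in Section 5.3.1 of Van Erven et al. [2012].

## 4 Discussion

### 4.1 Earlier Approaches

The closest work, and the only other proof of the theorem that we know, is that of Van Erven et al. [2012]; see also Van Erven [2010, Chapter 2]. Frozen strategies are their device. So is the bound on the mixture by the terms that make a last switch at time $n+1$, which underlies their Oracle Approximation Lemma (an earlier form of that lemma is in [Van Erven et al., 2008]). Step 1 of our proof is this short calculation, carried out in full. The simplification lies in Step 2, where one recursion replaces the monotone oracle, the tuned blocks and the asymptotic comparison of block sums. Their separate theorems on the fast switch distribution and on consistency are not treated here. Later work by Van der Pas and Grünwald [2018] concerns a different question, the instantaneous risk for two nested exponential families.

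The ingredients of Step 2 are familiar in other settings. The numbers $(a+1)/(a+i)$ are the weights of *polynomial-decay averaging*, introduced for stochastic gradient descent by Shamir and Zhang [2013] and, for $a=1$, by Lacoste-Julien et al. [2012]. For $a=0$ our rule would be reservoir sampling of a single item [Vitter, 1985]. Randomisation is a standard way to make an online learner switch rarely [Kalai and Vempala, 2005, Geulen et al., 2010]. For i.i.d. convex losses, Sherman and Koren [2021] obtain logarithmically many switches by deterministic blocking, at the price of a constant or logarithmic factor in the regret bound. Finally, switching probabilities of order $1/i$ appear as priors in universal coding [Veness et al., 2012, Koolen and De Rooij, 2013]. Here they serve only to construct the strategy against which the switch distribution is compared.

### 4.2 Future Work

The i.i.d. assumption enters only through identity (5) below, which says that a prediction keeps its risk when it is reused. An approximate version of that identity would be a natural starting point for dependent data. The argument also relies on freezing, so it leaves open the question of Van Erven et al. [2012] about the basic switch distribution, which has no frozen strategies.

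## A Cumulative Risk Proofs

### A.1 Proof of Theorem 1

*Proof.* Fix $p^*$, $n$ and $a$, and write $r_i=r(p^*,p_\omega,i)$. We may assume that $r_1,\ldots,r_n$ are finite, since otherwise (3) is trivial.

**Step 1: any schedule.** Let $T=\{1=t_1<\cdots<t_m\}\subseteq\{1,\ldots,n\}$, and let $\ell(i)$ be the largest element of $T$ not exceeding $i$. Consulting the oracle only at the times in $T$ gives the strategy
$$
p_T(\cdot\mid x^{i-1})=p_\omega(\cdot\mid x^{\ell(i)-1}).
$$
The data are i.i.d., so $(X^{\ell(i)-1},X_i)$ has the same distribution as $(X^{\ell(i)-1},X_{\ell(i)})$. Hence

$$
r(p^*,p_T,i)=r_{\ell(i)}.\tag{5}
$$

Given $x^n$, put $k_j=\omega(p^*,x^{t_j-1})\circ t_j\in\mathcal K_{t_j}$ and $t_{m+1}=n+1$. For each $k\in\mathcal L$, the sequence $\mathbf s=((t_1,k_1),\ldots,(t_m,k_m),(n+1,k))$ satisfies $q_{\mathbf s}(x^n)=p_T(x^n)$. Summing (2) over $k$, and using $\tau(Z=t_{j+1}\mid Z>t_j)\ge\tau(t_{j+1})$, we get
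$$
p_{\rm sw}(x^n)\ \ge\ p_T(x^n)\,\mu(m+1)\prod_{j=1}^m\kappa_{t_j}(k_j)\,\tau(t_{j+1})\ \ge\ p_T(x^n)\,(n+1)^{-4Cm}.
$$
The last step uses Condition 1: each of the $2m$ factors in the product is at least $(n+1)^{-C}$, and $\mu(m+1)\ge 2^{-2Cm}\ge(n+1)^{-2Cm}$. As this holds for every $x^n$, (1) and (5) give

$$
R(p^*,p_{\rm sw},n)\le\sum_{i=1}^n r_{\ell(i)}+4C\,|T|\log(n+1).\tag{6}
$$

**Step 2: a random schedule.** Put each $i\le n$ into $T$ independently with probability $(a+1)/(a+i)$. Then $1\in T$ always, and
$$
E|T|\le(a+1)\sum_{i=1}^n\frac1i\le(a+1)(1+\ln n).
$$
Let $e_i=E\,r_{\ell(i)}$, where the expectation is over $T$, and let $e_0=0$. Conditioning on whether $i\in T$ yields
$$
e_i=\frac{a+1}{a+i}\,r_i+\frac{i-1}{a+i}\,e_{i-1},
\qquad\text{that is,}\qquad
a\,e_i+\big(i\,e_i-(i-1)e_{i-1}\big)=(a+1)\,r_i .
$$
When we sum over $i$, the bracketed terms telescope to $ne_n\ge0$. Therefore
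$$
\sum_{i=1}^n e_i\le\Big(1+\frac1a\Big)\sum_{i=1}^n r_i ,
$$
and averaging (6) over $T$ proves (3).

For (4), let $\epsilon>0$, set $a=2/\epsilon$ and take the supremum over $p^*$ in (3). Since $B_n=O((\log n)^2)$, the term $(1+a)B_n$ is at most $(\epsilon/2)R_{\rm m}(p_\omega,n)$ for all large $n$. For these $n$ we have $R_{\rm m}(p_{\rm sw},n)\le(1+\epsilon)R_{\rm m}(p_\omega,n)$. □

### A.2 Proof of Proposition 2

*Proof.* Let $\mathcal X=\{0,1\}$, and let $\mathcal M^*$ contain only the distribution under which every outcome is 0. Then $R_{\rm m}(p,n)=-\log p(0^n)$. For $b\ge1$ let $I_b=\{2^b,\ldots,2^{b+1}-1\}$. Define a nonincreasing sequence by $\rho_1=1/2$ and $\rho_i=b2^{-b}$ for $i\in I_b$. Take $\mathcal L=\{1,2,\ldots\}$, $\mathcal L_t=\{1,\ldots,t\}$ and
$$
p_k(0\mid x^{i-1})=\begin{cases}2^{-\rho_k}&\text{if }i=k,\\0&\text{otherwise.}\end{cases}
$$
Let $\mu(m)=2^{-m}$ and $\tau(t)=1/(t(t-1))$, and let $\kappa_t$ and $\lambda_t$ be uniform on $\mathcal K_t$ and $\mathcal L_t$. Condition 1 holds with $C=2$.

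The oracle picks index $i$ at time $i$. Its risk over the block $I_b$ is $b$, so with $J=\lfloor\log n\rfloor$ we have $R_{\rm m}(p_\omega,n)=J^2/2+O(J)$.

Now draw $\mathbf s$ from $\pi$ and condition on its length and switching times. By (2), its indices are then independent. Let $T$ be the set of switching times up to $n$, and define $\ell(i)$ as before. A strategy entered at time $t$ gives positive probability to $X_t=0$ only if its index is of the form $k\circ k$ (when drawn from $\kappa_t$) or equals $t$ (when drawn from $\lambda_t$). In both cases this has probability $1/t$. Moreover, no strategy indexed by $\mathcal K_t\cup\mathcal L_t$ ever assigns more than $2^{-\rho_t}$ to the outcome 0. The conditional expectation of $q_{\mathbf s}(0^n)$ is therefore at most $2^{-V}$, where
$$
V=\sum_{t\in T}\log t+\sum_{i=1}^n\rho_{\ell(i)} .
$$

Consider a block $I_b$ with $1\le b<J$. If it meets $T$, it contributes at least $b$ to each of the two sums. If it does not, then $\ell(i)<2^b$ throughout the block, and it contributes at least $2^b(b-1)2^{-(b-1)}=2(b-1)$ to the second sum. So for $n\ge4$ and every $T$,
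$$
V\ge\sum_{b=1}^{J-1}2(b-1)=(J-1)(J-2).
$$
Averaging over the length and switching times gives $R_{\rm m}(p_{\rm sw},n)\ge(J-1)(J-2)$, and the result follows. □
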